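# Inventory Constraints Can Trap Thompson Sampling: A Regret Lower Bound for Pricing with Linear Demand

Claude

*Autonomous unpublished manuscript*

Ferreira, Simchi-Levi and Wang (2018) proved that TS-linear, their Thompson sampling algorithm for linear demand and limited inventory, has Bayesian regret $\tilde O(\sqrt T)$. We show that this rate can fail at a fixed demand parameter, even at the center of a uniform prior. For every even $N\ge4$ and every small $\varepsilon>0$, we construct an instance with $N$ products and $N/2+1$ unknown parameters on which the expected regret is $\Omega(T^{1-1/N-\varepsilon})$. The posterior is exact, and the demand model, price set and prior do not depend on $T$. The bound holds with or without inventory updating, provided that inventory is within $O(\sqrt T)$ of expected demand at the optimal prices. The constraints cause the loss: with unlimited inventory, the same algorithm has regret $\tilde O(\sqrt T)$ at every parameter of the instance. When inventory equals expected demand and is not updated, we also prove an upper bound of $T^{1-1/N+o(1)}$ at the bad parameter.

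*Key words*: revenue management, dynamic pricing, Thompson sampling, frequentist regret, incomplete learning

## 1. Introduction

A retailer who must learn demand while selling a fixed stock can use a simple rule. In each period, it draws a demand model from the posterior and offers the prices that are optimal for that model under the inventory constraints. Ferreira, Simchi-Levi and Wang (2018), henceforth FSW, proposed this rule and bounded its regret *averaged over the prior*. A retailer faces only one demand function, however, and FSW's Remark 1 notes that competing methods have guarantees for each demand function separately. We ask whether FSW's result for linear demand, their Theorem 3, can be improved in this way.

It cannot. Suppose the retailer believes that marking up one product diverts customers to a second, scarce product. It then tunes the markup so that the scarce product sells at the inventory rate. Suppose that in truth there is no diversion, and the scarce product sells at that rate anyway. The tuning appears to work, so the retailer settles on a useless markup. Posterior sampling does little to test the belief, because every plausible model clears the inventory at almost the same price.

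We show that this trap lasts for half the season with a probability large enough to change the order of the expected regret.

### 1.1. Literature Review

Incomplete learning is well known for policies that do not explore (Lai and Robbins 1982, Harrison et al. 2012, den Boer and Zwart 2014). The closest antecedent of our mechanism is an example of Lai and Wei (1982), in which a regressor driven by the running average of past errors makes least squares inconsistent. Lattimore (2023) gives related lower bounds for adaptive regression. In our instance, an inventory constraint makes Thompson sampling generate a design of the Lai–Wei type by itself.

For linear bandits, the standard frequentist analyses of Thompson sampling inflate the posterior variance (Agrawal and Goyal 2013, Abeille and Lazaric 2017). Abeille et al. (2025) remove the inflation for smooth, strongly convex action sets.

The closest negative result is that of Hamidi and Bayati (2020). With a mismatched prior or noise model, they obtain linear regret up to a horizon exponential in the dimension. Zhang and Combes (2021) find exponential dependence on the dimension in combinatorial bandits. Neither result changes the exponent of $T$ in a fixed dimension. Honda and Takemura (2014) obtain polynomial regret for Gaussian arms with unknown variances under certain improper priors, but in their model the uniform prior is optimal.

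Other algorithms attain frequentist regret $O(\sqrt T)$ in resource-constrained pricing under suitable assumptions; see Ao et al. (2026). Our proofs use change of measure, which Fan and Glynn (2021) apply to regret tails, and mixture martingales as in Abbasi-Yadkori et al. (2011).

### 1.2. Overview of Main Contribution

Section 2 describes a family of instances of FSW's model. Section 3 states three results about it.

- Theorem 1 gives regret $\Omega(T^{1-1/N-\varepsilon})$ at the center of the prior, when inventory is within $O(\sqrt T)$ of expected demand. Four products and three unknown parameters already give $T^{3/4-\varepsilon}$, and the exponent tends to one as products are added.
- Theorem 2 shows that without inventory constraints, the worst-case regret on the same instance is $\tilde O(\sqrt T)$.
- Theorem 3 shows that the exponent $1-1/N$ is sharp at that parameter, when inventory equals expected demand and is not updated.

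To our knowledge, this is the first example in which adding inventory constraints raises the regret exponent of exact Thompson sampling above $1/2$ on a fixed, correctly specified pricing instance.

## 2. Thompson Sampling with Linear Demand and Limited Inventory

### 2.1. Model and Algorithm

We use the model of FSW, Section 4.1. In period $t\in[T]$, the retailer chooses prices $P(t)$ from a polytope $\mathcal P\subset\mathbb R^N$. It observes demand $D(t)=\alpha+BP(t)+\nu(t)$, where the noise vectors $\nu(t)$ are independent and normal with mean zero and known covariance. The parameter $(\alpha,B)$ lies in a bounded set. For each parameter in that set, $-B$ is positive definite and some price in $\mathcal P$ makes all mean demands nonpositive.

The consumption matrix is $A$. Resource $j$ has initial inventory $I_j$ and inventory $I_j(t)$ after period $t$. Demand that exceeds the available stock is lost, and other products continue to sell. A negative demand realization counts as a return.

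**Algorithm 1** (TS-linear). In each period $t$:

1. Draw $(\tilde\alpha,\tilde B)$ from the posterior given the history $\mathcal H_{t-1}$.
2. Maximize $P^\top(\tilde\alpha+\tilde BP)$ over $P\in\mathcal P$ subject to $A^\top(\tilde\alpha+\tilde BP)\le c(t)$.
3. Offer the maximizer, observe $D(t)$, and update the posterior.

FSW analyze the choice $c_j(t)=I_j/T$. They also suggest *inventory updating*, which uses $c_j(t)=I_j(t-1)/(T-t+1)$.

### 2.2. The Instance

Fix $n\ge2$ and $R\ge8$, and let $N=2n$. The instance $\mathcal I(n,R)$ has $n$ pairs of products. In pair $i$, the *limited* product uses one unit of resource $i$ and has price $p_i\in[R,3R]$. The *staple* uses no resource and has price $R+x_i$, with markup $x_i\in[-R,R]$. Their demands are

$$D_i=1+a_i-(p_i-R)+b\,x_i+\nu_i,\qquad D_{n+i}=R-x_i+\nu_{n+i},$$

with independent standard normal noise.

The unknown parameter is $\theta=(a_1,\dots,a_n,b)$, where $b$ is a cross-price coefficient shared by all pairs. The prior is uniform on

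$$\Theta=[-R/2,R/2]^n\times[-1/2,1/2].$$

FSW's assumptions hold. The matrix $-B$ is positive definite because $|b|<2$, and the choice $p_i=3R$, $x_i=R$ makes all mean demands nonpositive.

The bad parameter is the center $\theta^*=0$. At $\theta^*$, expected revenue is maximized by $p_i=R$ and $x_i=0$. Each limited product then has expected demand $T$ over the season.

## 3. Performance Analysis

### 3.1. Benchmark

Following FSW, let

$$\mathrm{Regret}(T,\theta)=\mathrm E[\mathrm{Rev}^*(T)\mid\theta]-\mathrm E[\mathrm{Rev}(T)\mid\theta],$$

where $\mathrm{Rev}^*$ is the revenue of an optimal policy that knows $\theta$. FSW's Theorem 3 bounds the prior average of this quantity by $O(N^2\sqrt T\log T)$.

### 3.2. Theoretical Results

**THEOREM 1.** *Let $N=2n\ge4$ and $0<\varepsilon<1/2-1/N$. There is an $R$ such that, for every $k\ge0$, there are $c_0>0$ and $T_0$ with the following property. Suppose that $T\ge T_0$ and $|I_j-T|\le k\sqrt T$ for all $j$. Run TS-linear on $\mathcal I(n,R)$ at $\theta^*$, with or without inventory updating.*

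*With probability at least $c_0T^{-1/N-\varepsilon}$, every markup is at least $1$ in each of the first $\lfloor T/2\rfloor$ periods. Moreover,*

$$\mathrm{Regret}(T,\theta^*)\ge c_0\,T^{1-1/N-\varepsilon}.$$

**THEOREM 2.** *For all $n\ge2$ and $R\ge8$, TS-linear on $\mathcal I(n,R)$ with unlimited inventory satisfies*

$$\sup_{\theta\in\Theta}\mathrm{Regret}(T,\theta)=O\big(\sqrt T\log^{5/2}T\big).$$

**THEOREM 3.** *For all $n\ge2$ and $R\ge8$, TS-linear on $\mathcal I(n,R)$ with $I_j=T$ and no inventory updating satisfies*

$$\mathrm{Regret}(T,\theta^*)\le T^{1-1/N+o(1)}.$$

The proofs are in the E-companion. The following heuristic explains the exponent.

Let $W_t$ be the squared $z$-score of the estimate of $b$. A posterior draw comes near the true value $b=0$ with probability about $e^{-W_t/2}$. The trap therefore survives as long as $W_t$ stays slightly above $2\log t$.

Inside the trap, the inventory constraints determine the markups. Reacting to past demand noise creates false evidence for $b>0$, and raises $W_t$ by about $n/t$ per period. The randomness of the posterior draws creates true evidence, and lowers $W_t$ by about $n/t$ per period. These effects cancel, leaving a driftless random walk with total variance $4n\log T$. Such a walk stays above $2\log t$ with probability about

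$$\exp\Big(-\frac{(2\log T)^2}{8n\log T}\Big)=T^{-1/N}.$$

**REMARK 1.** Theorem 1 is consistent with FSW's Bayesian bound, which forces parameters with such large regret to have vanishing prior mass. Some coincidence in the instance is therefore unavoidable. Ours is that the cross-price effect is absent and the retailer has stocked mean demand, up to a square-root safety stock.

**REMARK 2.** The proof uses the fact that the pairs share the coefficient $b$, so that their false evidence adds up. We do not treat priors under which all entries of $B$ vary independently, or FSW's discrete-price algorithms. The constants $R$, $T_0$ and $1/c_0$ are large, so the theorem limits the guarantees that can be proved and does not predict losses over short seasons.

## 4. Conclusion

The Bayesian guarantee for TS-linear cannot be improved to a $\tilde O(\sqrt T)$ guarantee for each parameter. Indeed, no regret exponent below one holds for every number of products. A binding constraint can hold prices so steady that posterior sampling only offsets the bias of the adaptive design, without correcting it.

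Two questions remain. One is whether TS-linear has sublinear regret at every interior parameter of a smooth prior. The other is whether inflating the posterior variance by a constant factor restores the $\sqrt T$ rate.

---

# E-companion: Theoretical Analysis

We write $|\cdot|$ for the Euclidean norm. Let $x_t\in\mathbb R^n$ be the markups in period $t$, and let

$$y_{t,i}=D_i(t)-1+(p_{t,i}-R)=a_i+bx_{t,i}+\nu_i(t).$$

Only these observations carry information about $\theta$. At $\theta^*$, the vectors $y_t$ are i.i.d. standard normal, whatever the prices. Let $\bar x_t,\bar y_t$ be the averages over the first $t$ periods, and put

$$S_t=\sum_{s\le t}|x_s-\bar x_t|^2,\qquad J_t=\sum_{s\le t}\langle x_s-\bar x_t,\,y_s-\bar y_t\rangle .$$

With $r_t=t/(t+1)$, the usual least-squares updates are

$$S_{t+1}-S_t=r_t|x_{t+1}-\bar x_t|^2,\qquad J_{t+1}-J_t=r_t\langle x_{t+1}-\bar x_t,\,y_{t+1}-\bar y_t\rangle. \tag{EC.1}$$

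In terms of $\ell=a+b\bar x_t$, the log-likelihood ratio of $(a,b)$ against $\theta^*$ is

$$\Lambda_t(a,b)=t\langle \ell,\bar y_t\rangle-\tfrac t2|\ell|^2+J_tb-\tfrac12S_tb^2. \tag{EC.2}$$

We write $\tilde a_t,\tilde b_t,\tilde\ell_t$ for the draw made after $t$ periods. Lemmas EC.1 and EC.2, proved in Section EC.4, give the prices and the regret in closed form.

## EC.1. Proof of Theorem 1

Choose $\delta\in(0,1/10]$ so small that

$$\frac1{1-\delta}\Big(\frac{n\delta}2+\frac{(1+6\delta)^2}{2n}\Big)\le\frac1N+\varepsilon, \tag{EC.3}$$

and set $R=80\,\delta^{-1-n/2}$. Define

$$T'=\lfloor T/2\rfloor,\qquad \hat b_t=J_t/S_t,\qquad W_t=J_t^2/S_t,\qquad w_t=(2+8\delta)\log t .$$

Let $t_0$ be a large even integer depending only on $n,\delta,k$. Constants $C$ depend on $n,\delta,k$, but not on $t_0$ or $T$.

While all limited prices equal $R$ and no stock-out has occurred, we have $c(t+1)=\mathbf 1+h_t$, where

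$$h_t=\frac{I-T\mathbf 1}{T}\ \text{ without updating},\qquad h_t=\frac{I-T\mathbf 1-t\bar y_t}{T-t}\ \text{ with updating}.$$

We take these formulas as the definition of $h_t$.

**Part (I): Entering the trap.** Call the first $t_0$ periods a *good start* if all limited prices equal $R$, all markups lie in $[1,2]$, no stock-out occurs, and

$$\|\bar x_{t_0}-\tfrac32\mathbf 1\|_\infty<\tfrac14,\qquad t_0|\bar y_{t_0}|^2<1,\qquad \tfrac1{10}<\hat b_{t_0}<\tfrac18,\qquad W_{t_0}>4\log t_0 .$$

Consider the reference history $x_s^\circ=(\frac32+\frac{(-1)^s}4)\mathbf 1$, $y_s^\circ=\frac{(-1)^s}{36}\mathbf 1$. It has $\bar x_{t_0}=\frac32\mathbf 1$, $\bar y_{t_0}=0$, $\hat b_{t_0}=1/9$ and $S_{t_0}=nt_0/16$. For large $t_0$, the four inequalities therefore hold on a bounded neighborhood of this history.

On that neighborhood, $h_s\to0$ uniformly as $T\to\infty$, and the posterior densities are bounded below on $\Theta$. By Lemma EC.1, any draw close to $(a,b)=(-x_s^\circ/4,\,1/4)$ produces limited prices $R$ and markups close to $x_s^\circ$. Each of the $t_0$ periods thus follows the reference history closely with probability bounded away from zero.

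Hence a good start has probability at least some $\pi_0>0$ for all large $T$. We condition on a good start from now on. All later estimates are uniform over good starts.

**Part (II): An auxiliary process.** By (EC.2), the posterior is the law of

$$b=\hat b_t+\zeta_{t+1}/\sqrt{S_t},\qquad \ell=\bar y_t+\xi_{t+1}/\sqrt t \tag{EC.4}$$

conditioned on $(a,b)\in\Theta$, where $\zeta_{t+1}\in\mathbb R$ and $\xi_{t+1}\in\mathbb R^n$ are independent and standard normal. We realize each draw by rejection sampling, with (EC.4) as the first proposal. Let $\mathbb P$ be the law of $(\zeta_t,\xi_t,y_t)_{t_0<t\le T'}$. Under $\mathbb P$, all coordinates are independent standard normals. Let $\mathcal F_t$ be their natural filtration.

We define an auxiliary process from these variables. Let $\tau$ be the first $t\ge t_0$ with $W_t<w_t$, or $T'$ if that comes first. For $t_0\le t<\tau$, let $1/\rho_t$ be the projection of $1+\zeta_{t+1}/\sqrt{W_t}$ onto $[\delta,2-\delta]$. Set

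$$\tilde b_t=\hat b_t/\rho_t,\qquad v_t=\bar y_t-h_t+\xi_{t+1}/\sqrt t,\qquad x_{t+1}=\bar x_t-v_t/\tilde b_t ,$$

and update the statistics by (EC.1).

Let $\mathcal E$ be the event that $\tau=T'$ and that, for all $t_0\le t<T'$, the projection is inactive and

$$4/R\le\tilde b_t\le\tfrac12,\qquad x_{t+1}\in[1,2]^n,\qquad |h_t|\le1,\qquad |\bar y_t|\le\tfrac12 .$$

On $\mathcal E$, the auxiliary process coincides with TS-linear, by induction on $t$. Indeed, cumulative demand for each limited product is at most $3t/2<I_j$, so no stock-out has occurred. Since $\hat b_t>0$, the proposal (EC.4) has $b=\tilde b_t$, and it satisfies $a+bx_{t+1}=h_t$. By Lemma EC.1, it lies in $\Theta$ and produces limited prices $R$ and markups $x_{t+1}$.

It remains to bound $\mathbb P(\mathcal E)$ from below.

**Part (III): A tilted measure.** Put $\eta_t=1$ for $t<T^\delta$, and $\eta_t=(1+6\delta)/n\le1$ otherwise. Define $\mathbb Q$ from $\mathbb P$ by making each pair $(\xi_{t+1,i},y_{t+1,i})$ jointly normal with correlation $-\eta_t/\sqrt t$. Different pairs remain independent of one another and of the $\zeta_t$. Each of the sequences $(\zeta_t)$, $(\xi_t)$, $(y_t)$ is still i.i.d. standard normal. Parts (III) and (IV) work under $\mathbb Q$.

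Call a sequence $(e_t)$ *negligible* if $e_t1\{t<\tau\}=m_t+u_t$, where $m_t$ is $\mathcal F_{t+1}$-measurable and

$$\mathrm E[m_t\mid\mathcal F_t]=0,\qquad \mathrm E\,m_t^2\le \frac Ct,\qquad \mathrm E|u_t|\le \frac C{t\sqrt{\log t}}+\frac C{\sqrt{tT}} .$$

For such a sequence and any $\mathcal F_t$-measurable weights with $|\omega_t|\le1/\log t$, Doob's inequality gives

$$\mathrm E\max_{s\le\tau}\Big|\sum_{t_0\le t<s}\omega_te_t\Big|\le \frac C{\sqrt{\log t_0}}. \tag{EC.5}$$

Write $\simeq$ for equality up to a negligible sequence, and define

$$g_t=\hat b_t(J_{t+1}-J_t)=r_t\rho_t\langle v_t,\bar y_t-y_{t+1}\rangle,\qquad f_t=\hat b_t^2(S_{t+1}-S_t)=r_t\rho_t^2|v_t|^2 .$$

We claim that

$$g_t\simeq|\bar y_t|^2+\frac{n\eta_t}t,\qquad f_t\simeq|\bar y_t|^2+\frac nt,\qquad (t+1)|\bar y_{t+1}|^2-t|\bar y_t|^2\simeq\frac nt-|\bar y_t|^2. \tag{EC.6}$$

The vector $\sqrt t\,\bar y_t$ is normal, with mean of norm at most $1$ and covariance at most the identity. Hence the $L^4$ norms of $\bar y_t$ and $v_t$ are at most $C/\sqrt t$, and that of $h_t$ is at most $C/\sqrt T$. Since $\rho_t\le1/\delta$,

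$$\mathrm E[(g_t^2+f_t^2)1\{t<\tau\}]\le C/t. \tag{EC.7}$$

Given $\mathcal F_t$ and $\zeta_{t+1}$, the means of $g_t$ and $f_t$ are

$$r_t\rho_t\big(\langle\bar y_t-h_t,\bar y_t\rangle+n\eta_t/t\big)\qquad\text{and}\qquad r_t\rho_t^2\big(|\bar y_t-h_t|^2+n/t\big).$$

Take $m_t$ to be the deviation from these means. For $t<\tau$ we have $|\rho_t-1|\le C|\zeta_{t+1}|/\sqrt{\log t}$. The means therefore differ from the expressions in (EC.6) by at most

$$C\Big(\frac1t+\frac{|\zeta_{t+1}|}{\sqrt{\log t}}\Big)\Big(|\bar y_t|^2+\frac1t\Big)+C|h_t|\big(|\bar y_t|+|h_t|\big),$$

whose expectation satisfies the bound required of $u_t$. The third relation in (EC.6) follows in the same way from the identity

$$(t+1)|\bar y_{t+1}|^2-t|\bar y_t|^2=r_t\big(|y_{t+1}|^2/t+2\langle\bar y_t,y_{t+1}\rangle-|\bar y_t|^2\big).$$

Since $W_{t+1}=\max_b(2bJ_{t+1}-b^2S_{t+1})$, taking $b=\hat b_t$ gives $W_{t+1}\ge W_t+2g_t-f_t$. Let $U_t=W_t+t|\bar y_t|^2$. By (EC.6), there are negligible sequences $(e_t)$ and $(e_t')$ such that, for $t<\tau$,

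$$U_{t+1}-U_t\ge\frac{2n\eta_t}t+e_t,\qquad g_t-f_t=-\frac{n(1-\eta_t)}t+e_t'. \tag{EC.8}$$

**Part (IV): The trap persists under $\mathbb Q$.** For large $t_0$, the following statements hold together with probability at least $1-\delta$.

(a) For $t_0\le t<T'$, we have $|\zeta_{t+1}|\le(1-\delta)\sqrt{w_t}$ and $|\xi_{t+1}|,|y_{t+1}|\le\log t$.

(b) For $t_0\le t\le T'$, we have $t|\bar y_t|^2\le\delta\log t$.

(c) For all $s\le\tau$, the sums over $t_0\le t<s$ of $e_t/\log t$, of $e_t'/W_t$, and of $(g_t^2+f_t^2)/W_t^2$ are each at most $\delta$ in absolute value.

Statement (a) follows from normal tail bounds, which are summable because $(1-\delta)^2(1+4\delta)>1$. For (b), note that $t|\bar y_t|^2\le2+2|\sum_{t_0<s\le t}y_s|^2/t$, and apply the law of the iterated logarithm. Statement (c) follows from (EC.5), (EC.7) and Markov's inequality.

We show that (a)–(c) imply $\mathcal E$.

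*The false evidence stays large.* We have $2n\eta_t\ge2+12\delta$. Summation by parts and (c) give $|\sum_{t_0\le t<s}e_t|\le2\delta\log s$. By (EC.8) and (b), for every $s\le\tau$,

$$W_s\ge4\log t_0+(2+12\delta)\log(s/t_0)-3\delta\log s\ge(2+9\delta)\log s>w_s .$$

Thus $\tau=T'$. By (a), the projection is never active.

*The slope stays in range.* We have

$$\frac{\hat b_{t+1}}{\hat b_t}=\frac{1+g_t/W_t}{1+f_t/W_t}.$$

By (a) and (b), $|h_t|,|v_t|\le C\log t/\sqrt t$, so $|g_t|/W_t\le1/2$ for large $t_0$. In particular, $\hat b_t$ stays positive. Use $|\log(1+z)-z|\le z^2$ for $z\ge-1/2$, together with (EC.8) and (c), to get

$$\Big|\log\frac{\hat b_s}{\hat b_{t_0}}+\sum_{t_0\le t<s}\frac{n(1-\eta_t)}{tW_t}\Big|\le2\delta .$$

The summands vanish for $t<T^\delta$, and otherwise lie in $[0,\,n/(2t\log t)]$. Their sum is therefore at most $\frac n2\log(1/\delta)+\delta$. It follows that $\delta^{n/2}/20\le\hat b_s\le1/4$, and hence $4/R\le\tilde b_s\le1/2$.

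*The markups stay in range.* We now have $|x_{t+1}-\bar x_t|\le C\log t/\sqrt t$ and $|\bar x_{t+1}-\bar x_t|\le C\log t/t^{3/2}$. For large $t_0$, every $x_{t+1}$ is within $1/4$ of $\bar x_{t_0}$, and so lies in $[1,2]^n$. The required bounds on $h_t$ and $\bar y_t$ also hold.

This proves that $\mathbb Q(\mathcal E)\ge1-\delta$.

**Part (V): The cost of the tilt.** The Kullback–Leibler divergence is

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=-\frac n2\sum_{t_0\le t<T'}\log\Big(1-\frac{\eta_t^2}t\Big)\le\Big(\frac{n\delta}2+\frac{(1+6\delta)^2}{2n}\Big)\log T+C .$$

By data processing, it is at least $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. With (EC.3), this gives $\mathbb P(\mathcal E)\ge T^{-1/N-\varepsilon}/C$. Multiplying by $\pi_0$ proves the first claim of the theorem.

Lemma EC.2 then gives

$$\mathrm{Regret}(T,\theta^*)\ge nT'\pi_0T^{-1/N-\varepsilon}/C-C\sqrt T .$$

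The second claim follows because $1/N+\varepsilon<1/2$. ∎

## EC.2. Proof of Theorem 2

Fix $\theta=(a,b)\in\Theta$. Constants depend only on $n$ and $R$. By Lemma EC.1, the algorithm sets all limited prices to $R$ and all markups to $R\tilde b_t/2$. Let $m_t$ and $\sigma_t^2$ be the posterior mean and variance of the slope. Then

$$\mathrm{Regret}(T,\theta)=\frac{nR^2}4\sum_{t=0}^{T-1}\mathrm E\big[\sigma_t^2+(m_t-b)^2\big]. \tag{EC.9}$$

**Part (I): Posterior variance.** Marginals of log-concave functions are log-concave (Prékopa 1973). By (EC.2), the posterior density of the slope at $z$ is thus $e^{-S_tz^2/2}$ times a log-concave function. Such a density has variance at most $1/S_t$ (Brascamp and Lieb 1976). Since also $\sigma_t^2\le1$, we get $\sigma_t^2\le2/(1+S_t)$.

For $t\ge1$, (EC.1) gives $\mathrm E[S_{t+1}-S_t\mid\mathcal H_t]\ge nR^2\sigma_t^2/8\ge\sigma_t^2$. The increments of $S_t$ are bounded, so

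$$\mathrm E\sum_{t<T}\sigma_t^4\le1+2\,\mathrm E\sum_{1\le t<T}\frac{S_{t+1}-S_t}{1+S_t}\le C\log T .$$

By the Cauchy–Schwarz inequality, $\mathrm E\sum_{t<T}\sigma_t^2\le C\sqrt{T\log T}$.

**Part (II): Posterior bias.** With probability at least $1-C/T$, we have $\sum_{t\le T}|\nu(t)|\le T^2$. Every $\Lambda_t$ is then $CT^2$-Lipschitz on $\Theta$.

For each $\theta'$, the process $e^{\Lambda_t(\theta')-\Lambda_t(\theta)}$ is a martingale with mean one. Apply the maximal inequality at each point of a $T^{-2}$-net of $\Theta$. With probability at least $1-C/T$, we obtain $\Lambda_t(\theta')-\Lambda_t(\theta)\le C\log T$ for all $\theta'\in\Theta$ and $t\le T$. The same difference is at least $-C$ when $|\theta'-\theta|\le T^{-2}$. This neighborhood of $\theta$ therefore has posterior mass at least $T^{-C}$.

A log-concave random variable lies more than $z$ standard deviations from its mean with probability at most $e^{1-z}$ (Lovász and Vempala 2007, Section 5). Hence $|m_t-b|\le T^{-2}+C\sigma_t\log T$ on this event. Substituting in (EC.9) and using Part (I) completes the proof. ∎

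## EC.3. Proof of Theorem 3

Here $c(t)=\mathbf 1$, so the price process does not depend on $T$. Fix a small $\delta>0$ and let $L=\log T$. Constants depend on $n,R,\delta$, and $o(1)$ refers to $T\to\infty$. In this section we use the regularized quantities

$$\bar S_t=1+S_t,\qquad \hat b_t=J_t/\bar S_t,\qquad \hat a_t=\bar y_t-\hat b_t\bar x_t,\qquad W_t=J_t^2/\bar S_t,\qquad U_t=W_t+t|\bar y_t|^2 .$$

Let $e_t=\hat a_t+\hat b_tx_{t+1}$ be the prediction error at the next price.

**Part (I): Preliminaries.** Up to a constant factor,

$$M_t=t^{-n/2}\bar S_t^{-1/2}e^{U_t/2}$$

is the integral of $e^{\Lambda_t}$ against Lebesgue measure in $a$ and the standard normal law in $b$. Given $\mathcal H_t$ and $x_{t+1}$, the ratio $M_{t+1}/M_t$ is therefore the likelihood ratio of $\mathcal N(e_t,\mathrm{Id}+\Gamma_t)$ to $\mathcal N(0,\mathrm{Id})$ at $y_{t+1}$, where

$$\Gamma_t=\mathrm{Id}/t+(x_{t+1}-\bar x_t)(x_{t+1}-\bar x_t)^\top/\bar S_t .$$

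In particular, $M_t/M_1$ is a martingale, and $M_1=e^{|y_1|^2/2}$.

Call $t$ *typical* if $U_s\le C_1L$ for all $s\le t$. Let $\mathcal T$ be the event that $T$ is typical and $\sum_{t\le T}|\bar y_t|^2\le L^{3/2}$. For a suitable $C_1$ and large $T$, we have $\mathbb P(\mathcal T)\ge1-1/T$. The first condition follows from the maximal inequality for $M_t/M_1$. The second follows from Gaussian concentration: by Hardy's inequality, $(\sum_t|\bar y_t|^2)^{1/2}$ is a $2$-Lipschitz function of the $y_t$, and its mean is $O(\sqrt L)$.

Let $t\ge L^3$ be typical. By (EC.2), the posterior is a product law in $(\ell,b)$, conditioned on $\|a\|_\infty\le R/2$. Under the product law, $\ell\sim\mathcal N(\bar y_t,\mathrm{Id}/t)$. The density of $b$ is within a constant factor of that of $\mathcal N(\hat b_t,1/\bar S_t)$ conditioned on $|b|\le1/2$.

Lemma EC.1 gives $\|b\bar x_t\|_\infty\le R/8$. The conditioning event thus contains $\{|\ell-\bar y_t|\le1\}$, which has probability $1-o(1)$ and is independent of $b$. Normal estimates now give three facts.

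- (F1) The density of $\tilde b_t$ is at most $C(1+\sqrt{W_t})\bar S_t^{1/2}\le CL\bar S_t^{1/2}$.
- (F2) For $z\ge0$, the event $|\tilde b_t|>|\hat b_t|+z\bar S_t^{-1/2}$ has probability at most $Ce^{-z^2/2}$.
- (F3) Each of the events $\pm\tilde b_t\ge\bar S_t^{-1/2}/4$ has probability at least $e^{-(\sqrt{W_t}+1/2)^2/2}/C\ge T^{-\delta}e^{-W_t/2}$.

Call $t$ *settled* if $t<L^3$, or $W_t\le\delta L$, or $\sqrt t\,|\hat a_t|\le L^5$. We bound $Y_t=e^{U_t/N}$ separately at unsettled and settled times.

**Part (II): Unsettled times.** Choose $K$ with $\mathrm E\min(\chi_n^2,K)>(1-\delta)n$. We claim that at typical unsettled times,

$$\mathrm E[\min(t|e_t|^2,K)\mid\mathcal H_t]\ge(1-\delta)n. \tag{EC.10}$$

Suppose first that $\bar S_t\ge\sqrt t/L^3$. By (F2) and Lemma EC.1, with probability $1-o(1)$ we have $|\hat b_tx_{t+1}|\le CL/\bar S_t\le CL^4/\sqrt t$. Then $\sqrt t\,|e_t|\ge L^5-CL^4$, which gives (EC.10).

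Suppose next that $\bar S_t<\sqrt t/L^3$, and let $\mu_i$ be as in Lemma EC.1. The event $\{\mu_i\in\{1,R\},\ te_{t,i}^2\le K\}$ confines $\tilde b_t$ to two intervals of length at most $4\sqrt{K\bar S_t/(tW_t)}$. By (F1), it has probability $o(1)$.

If instead every $\mu_i$ lies in $(1,R)$, then $e_t=\bar y_t-(\hat b_t/\tilde b_t)\tilde\ell_t$. So, outside an event of probability $o(1)$,

$$\min(t|e_t|^2,K)\ge\min\big(t|\bar y_t-(\hat b_t/\tilde b_t)\tilde\ell_t|^2,K\big).$$

By (F2) and $W_t>\delta L$, we have $|\hat b_t/\tilde b_t|\ge1-o(1)$ with probability $1-o(1)$. Pass to the product law and condition on $\tilde b_t$. Since a noncentral chi-square variable dominates a central one, (EC.10) follows.

Now write $Y_t=M_t^{1/n}t^{1/2}\bar S_t^{1/N}$. The formula for the Rényi divergence of order $1/n$ between two normal laws gives

$$\mathrm E\Big[\frac{Y_{t+1}}{Y_t}\,\Big|\,\mathcal H_t,x_{t+1}\Big]\le\exp\Big(\frac1{2t}+\frac{|x_{t+1}-\bar x_t|^2}{N\bar S_t}-\frac{n-1}{2n^2}\cdot\frac{|e_t|^2}{1+\|\Gamma_t\|}\Big).$$

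At typical unsettled times,

$$\frac{|x_{t+1}-\bar x_t|^2}{\bar S_t}=\frac{|e_t-\bar y_t|^2}{W_t}\le\frac{2(|e_t|^2+|\bar y_t|^2)}{\delta L}.$$

Prices are bounded, so $\|\Gamma_t\|\le C$. The contribution of $|e_t|^2$ in this bound is therefore an $o(1)$ fraction of the negative term in the exponent. The bound also gives $\|\Gamma_t\|\le o(1)+|e_t|^2$, whence

$$\frac{|e_t|^2}{1+\|\Gamma_t\|}\ge(1-o(1))\min(|e_t|^2,K/t).$$

Average over $x_{t+1}$, using (EC.10) and $K/t=o(1)$. Since $\frac12-\frac{n-1}{2n}=\frac1N$, we obtain

$$\mathrm E[Y_{t+1}\mid\mathcal H_t]\le Y_te^{\psi_t},\qquad \psi_t=\frac{1/N+\delta}t+\frac{|\bar y_t|^2}{\delta L}. \tag{EC.11}$$

**Part (III): Settled times.** We claim that for every stopping time $\sigma$,

$$\mathrm E[Y_\sigma;\ \sigma\le T\text{ is typical and settled}]\le T^\delta. \tag{EC.12}$$

If $\sigma<L^3$, then $Y_\sigma\le L^CM_\sigma^{1/n}$. This case contributes at most $L^C\,\mathrm E M_1^{1/n}$, and the expectation is finite because $n\ge2$.

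For the other cases, let $Z_t(u,u')$ be the integral of $e^{\Lambda_t}$ against independent laws $a\sim\mathcal N(0,u\,\mathrm{Id})$ and $b\sim\mathcal N(0,u')$. This is a martingale with mean one. Gaussian integration gives, for any $(a,b)$,

$$Z_t(u,u')\ge\big(1+nut+u'(S_t+t|\bar x_t|^2)\big)^{-(n+1)/2}\exp\Big(\Lambda_t(a,b)-\frac{|a|^2}{2u}-\frac{b^2}{2u'}\Big),$$

where we take $b=0$ and drop the last term if $u'=0$. We apply this at a typical time $t$.

- If $W_t\le\delta L$, take $(a,b)=(\bar y_t,0)$, $u'=0$, and $u$ within a factor two of $L/t$.
- If $W_t>\delta L$ and $\sqrt t\,|\hat a_t|\le L^5$, take $(a,b)=(\hat a_t,\hat b_t)$, with $u$ and $u'$ within a factor two of $L^{10}/t$ and $L/\bar S_t$. Here $\Lambda_t(\hat a_t,\hat b_t)\ge U_t/2$ and $t|\bar x_t|^2=t|\bar y_t-\hat a_t|^2\bar S_t/W_t\le L^C\bar S_t$.

In both cases $Y_t\le e^{U_t/2}\le T^{\delta/2}L^CZ_t(u,u')$. We may take $u$ and any nonzero $u'$ to be powers of two, so $O(L^2)$ martingales suffice. Optional stopping proves (EC.12).

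We now combine (EC.11) and (EC.12). Give time $s$ the index $\lfloor\log_2s\rfloor+\lfloor\log_2\bar S_s\rfloor$. This index is nondecreasing and has $O(L)$ possible values. Fix $t\le T$. Let $\sigma_j$ be the first settled time with index $j$. Let $\sigma_j'$ be the first time with a larger index, or $t$ if that comes first.

Between $\sigma_j$ and $\sigma_j'$, both $s$ and $\bar S_s$ grow by at most a constant factor. Since $M_s^{1/n}$ is a supermartingale, (EC.12) gives

$$\mathrm E[Y_{\sigma_j'};\ \sigma_j\le t\text{ is typical}]\le CT^\delta .$$

Time $1$ is settled. If the last settled time up to $t$ has index $j$, then all times in $[\sigma_j',t)$ are unsettled. By (EC.11), $Y_s\exp(-\sum_{s'<s}\psi_{s'})$ is a supermartingale from $\sigma_j'$ until the next settled or atypical time. On $\mathcal T$, we have $\sum_{s\le T}\psi_s\le(1/N+\delta+o(1))L$. Summing over $j$ yields

$$\mathrm E[Y_t;\mathcal T]\le T^{1/N+3\delta}\qquad\text{for all }t\le T. \tag{EC.13}$$

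**Part (IV): Leaving the trap.** Call $t\in[T/2,T)$ an *experiment* if $\tilde b_t\bar x_{t,1}\le0$ and $|\tilde b_t|\ge\bar S_t^{-1/2}/4$. By Lemma EC.1 and (EC.1), an experiment raises $S_t$ by at least $1/(128\bar S_t)$. On the event $\{\bar S_T\le s\}$, there are thus at most $128s^2$ experiments.

Let $q_t$ be the conditional probability of an experiment, and let $X$ be the number of experiments. Successive conditioning gives $\mathrm E\exp(\frac12\sum_tq_t-X)\le1$. Hence $\sum_tq_t\le2X+2L$ with probability at least $1-1/T$.

When this holds together with $\mathcal T$ and $\bar S_T\le s$, (F3) shows that the average of $e^{-W_t/2}$ over $[T/2,T)$ is at most $s^2T^{2\delta-1}$. By Jensen's inequality, the average of $Y_t$ is then at least $(T^{1-2\delta}/s^2)^{1/n}$. Markov's inequality and (EC.13) give, for $s\ge1$,

$$\mathbb P(\bar S_T\le s)\le s^{2/n}T^{-1/N+4\delta}+2/T .$$

Since $n\ge2$ and $\bar S_T\le CT$, summing over dyadic values of $s$ gives $\mathrm E[1/\bar S_T]\le T^{-1/N+5\delta}$.

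**Part (V): Regret.** The last bound holds for every small $\delta$ and all large $T$. With (F2) and Part (I), it gives

$$\mathrm E\,\tilde b_t^2\le t^{-1/N+o(1)},\qquad \mathrm E|\tilde\ell_t|\le t^{-1/2+o(1)}.$$

Since $|x_{t+1}|\le C|\tilde b_t|$, both $\mathrm E|x_{t+1}|^2$ and, by convexity, $\mathrm E|\bar x_t|^2$ are at most $t^{-1/N+o(1)}$. Lemma EC.1 also gives

$$p_{t+1,i}-R\le|\tilde\ell_t|+|\tilde b_t|\,|x_{t+1}-\bar x_t|,$$

whose expectation is at most $t^{-1/N+o(1)}$. Summing these bounds in Lemma EC.2 completes the proof. ∎

## EC.4. Lemmas

**LEMMA EC.1.** *Let $(a,b)\in\Theta$ with $b\ne0$, and let $c=\mathbf 1+h$ with $\|h\|_\infty\le1$. The solution of the program in Algorithm 1 is*

$$x_i=\frac{\mu_ib}2,\qquad p_i=R+(a_i+bx_i-h_i)^+,\qquad \mu_i=\operatorname{median}\Big\{c_i,\ \frac{2(h_i-a_i)}{b^2},\ R\Big\}.$$

*In particular, any $(a,b)$ with $4/R\le b\le1/2$ and $(h-a)/b\in[1,2]^n$ lies in $\Theta$ and yields $p=R\mathbf 1$ and $x=(h-a)/b$. With unlimited inventory, the solution is $p_i=R$ and $x_i=Rb/2$.*

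*Proof.* The program separates over pairs. Pair $i$ maximizes the strictly concave function $p_id_i+R^2-x_i^2$ subject to $d_i\le c_i$, where $d_i=1+a_i-(p_i-R)+bx_i$.

Take the multiplier $\lambda_i=p_i-\mu_i\ge0$. The derivatives of the Lagrangian in $x_i$ and $p_i$ are $\mu_ib-2x_i=0$ and $d_i-\mu_i$. There are three cases.

- If $\mu_i=R$, then $p_i=R$, $\lambda_i=0$ and $d_i\le c_i<\mu_i$.
- If $c_i<\mu_i<R$, then $p_i=R$ and $d_i=c_i<\mu_i$.
- If $\mu_i=c_i$, then $p_i\in[R,3R]$ and $d_i=c_i=\mu_i$.

The optimality conditions hold in each case. For the second statement, note that $|a_i|\le2$ and $2(h_i-a_i)/b^2\in[4,R]$. With unlimited inventory, take $\lambda_i=0$ and observe that $d_i\le1+R/2+R/8\le R$. ∎

**LEMMA EC.2.** *If $|I_j-T|\le k\sqrt T$ for all $j$, then every policy satisfies*

$$\mathrm{Regret}(T,\theta^*)=\sum_{t\le T}\mathrm E\Big[|x_t|^2+\sum_i(p_{t,i}-R)(p_{t,i}-1)\Big]+O(\sqrt T),$$

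*where the implied constant depends only on $n$, $R$ and $k$.*

*Proof.* Ignoring lost sales, the expected revenue in period $t$ is $n(R+R^2)$ minus the expectation of the bracketed term. That term is nonnegative, and it vanishes for the static policy $p=R\mathbf 1$, $x=0$.

The total lost sales of limited product $i$ equal $\max_{t\le T}(\sum_{s\le t}D_i(s)-I_i)^+$. At $\theta^*$ we have $D_i(s)\le1+\nu_i(s)$ at every price. By Doob's inequality, expected lost sales are at most $(k+2)\sqrt T$ under any policy, including the optimal one. Each lost sale costs at most $3R$, and the claim follows. ∎
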